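# Low-order approximation in 2-norm is NP-hard to within any constant factor

Claude

*Autonomous unpublished manuscript*

The Schur method finds all minimal-rank approximants of a matrix within a given 2-norm tolerance. Hankel-norm theory treats all off-diagonal blocks at once, provided that the error is measured block by block. This paper shows that if the error is measured in the 2-norm of the whole matrix, its optimal value is NP-hard to approximate within any constant factor. The result holds for approximation by quasiseparable matrices of order k, with k part of the input. It also holds for $H_\infty$ model reduction of stable systems with two outputs and arbitrarily many inputs, even if $k+k^{1-\eta}$ states are allowed in place of k, for any fixed $0<\eta<1$. For model reduction, a factor $(\log k)^c$ with some $c>0$ is excluded as well, unless NP has quasi-polynomial algorithms.

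Keywords: matrix approximation, model reduction, quasiseparable matrices, hardness of approximation.

## 1. INTRODUCTION AND MOTIVATION

The *corners* of an $n\times n$ matrix T are the submatrices $T[>t,\le t]$ and $T[\le t,>t]$, for $1\le t<n$. Their largest rank is the quasiseparable *order* of T. Given T, k and a tolerance ε, we ask for a matrix $\hat T$ with

$$\begin{array}{ll}(a) & \|T-\hat T\|\le\varepsilon,\\ (b) & \mathrm{order}(\hat T)\le k,\end{array}\tag{1}$$

where $\|\cdot\|$ is the 2-norm. If $\hat T$ is triangular, (b) says that it is the input-output map of a time-varying system with at most k states. The time-invariant counterpart is $H_\infty$ model reduction: given a stable transfer matrix G, find $\hat G$ of McMillan degree at most k with $\|G-\hat G\|_\infty=\sup_\omega\|G(i\omega)-\hat G(i\omega)\|\le\varepsilon$.

For a single rank constraint, Van der Veen [1] obtains all 2-norm approximants of minimal rank from one J-unitary factorization. His method is a special case of a theory that he developed with Dewilde [2, 3], the time-varying analog of [4, 5]. That theory solves (1) exactly when (a) is weakened to a bound on each corner of $T-\hat T$, i.e., on the Hankel norm. But it is the 2-norm that bounds the error in a product $Tx$. One would therefore like a method for (1) itself, if need be with a constant factor lost in the error.

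We prove that no such method runs in polynomial time, unless P = NP. Approximating the optimal error within any fixed factor is NP-hard for each of the following problems, with k part of the input.

1. *Updating.* Follow a given sequence of matrices by approximants whose successive updates have total rank at most k (theorem 3). With one update, this is the problem of [1].

2. *Quasiseparable approximation.* This is problem (1), for general or for triangular matrices (theorem 4).

3. *Model reduction.* This is the $H_\infty$ problem, for stable systems with real poles, two outputs and arbitrarily many inputs (theorem 7).

The first and third problems remain hard if $k+k^{1-\eta}$ is allowed in place of k, while the error is still compared with the optimum for k.

The difficulty comes from the freedom in the choice of approximant that is described in [1]. For large Λ, the matrix $\mathrm{diag}(\Lambda,1/\Lambda)$ has the rank-one approximants

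$$\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\Lambda&\xi\\ \xi&1/\Lambda\end{bmatrix},\quad \xi=\pm1 .$$

The first is the truncated SVD, and has much the smaller error. However, when many such matrices are added, the errors of the first kind accumulate, whereas those of the second kind can cancel. We arrange that every good approximant needs many choices of the second kind, and that these cancel only if the vector of their parameters ξ lies near a prescribed subspace.

The known guarantees grow with the size of the problem. Hankel-norm approximation solves (1) within a factor $O(\log n)$, because a strictly triangular matrix is a sum of $\lceil\log_2n\rceil$ direct sums of pieces of its corners; see [6] for an elementary bound $2\sqrt n$. For model reduction it is within a factor $O(k)$: its difference with an optimal model has degree at most 2k, and the norm of a stable strictly proper system is at most twice the sum of its Hankel singular values [5]. Other approaches use convex relaxation [7] or interpolation [8]. A logarithmic guarantee for hierarchical matrices in Frobenius norm is given in [9]. Weighted low-rank approximation is known to be NP-hard [10], but we know of no published lower bound on the approximation factor for the three problems above.

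Two of our devices are borrowed. Lemma 1 is a robust form of the hardness of norm maximization over polytopes [11, 12], and encodes a two-prover game in the manner of [12]. Widely separated real poles are the standard example for the sharpness of the bound from [5] just quoted.

## 2. SIGN VECTORS AND PIVOTS

Throughout, $C\ge2$ is an integer, the error level that is to be ruled out. We set

$$\lambda=96C,\qquad B=2C+16C^2\lambda+1 .$$

Input numbers are rational and written in binary. We write $\mathrm{rms}(u)$ for the root mean square of the moduli of the entries of u, and $u_W$ for the subvector indexed by W.

### Sign vectors in a subspace

A *label cover* instance is a bipartite graph with a map $\pi_\alpha:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $\alpha=(v,v')$. A labeling of the vertices satisfies α if $\pi_\alpha$ sends the label of v to that of $v'$. The PCP theorem [13] and parallel repetition [14] give the following. For $0<\gamma<1/2$, a 3SAT formula of size ν can be converted in time $\nu^{O(\log1/\gamma)}$ into an instance with $R=\gamma^{-O(1)}$ depending only on γ. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $\gamma^2$.

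**Lemma 1.** *From a 3SAT formula of size ν one can compute, in time $\nu^{O(\log C)}2^{C^{O(1)}}$, a perfect square $N\ge4$, a set $W\subset\{1,\dots,N\}$ of size $N/2$, and a rational orthogonal projector P onto a subspace $\mathcal S\subset\mathbb C^N$, with the following properties.*

*(i) If the formula is satisfiable, then $\mathcal S$ contains a vector $u\in\{\pm1\}^N$.*

*(ii) If it is not, then every $u\in\mathbb C^N$ satisfies*

$$\mathrm{rms}(u_W)\le\frac{\|u\|_\infty}{128C^2}+\Gamma\,\mathrm{rms}(u-Pu).$$

*Here $\Gamma=2^{C^{O(1)}}$ depends only on C.*

PROOF Take label cover with $\gamma=1/(256C^2)$. Extend $\pi_\alpha$ linearly by $e_a\mapsto e_{\pi_\alpha(a)}$. Consider the families of vectors $x_v\in\mathbb C^R$, one for each vertex, such that $x_{v'}=\pi_\alpha x_v$ on all edges. For every edge $(v,v')$ and every $\sigma\in\{\pm1\}^R$, record the two numbers $\sigma^Tx_v$ and $\sigma^Tx_{v'}$. The resulting vectors form $\mathcal S$, and W indexes the numbers of the second type. A satisfying labeling gives standard basis vectors $x_v$, which proves (i).

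For (ii), first let u be real. Put $\tau=\|u\|_\infty$ and $y=u-Pu$, and let $(x_v)$ represent Pu. Let $y_\alpha$ consist of the $2^{R+1}$ entries of y that belong to α. Since $\|x\|_1=\max_\sigma\sigma^Tx$, the vectors at both endpoints of α have 1-norm at most $\tau+\|y_\alpha\|$. Scale each $x_v$ down, if necessary, to a vector $\tilde x_v$ of 1-norm at most τ. Then $\|x_v-\tilde x_v\|_1\le\|y_\alpha\|$ for every edge α at v.

Label the vertices independently, giving v the label a with probability at least $|\tilde x_v(a)|/\tau$. The expected fraction of satisfied edges is at most $\gamma^2$. Hence the edge average of $\langle\pi_\alpha\tilde x_v,\tilde x_{v'}\rangle$ is at most $\gamma^2\tau^2$. Let $\zeta^2=2^{R+1}\mathrm{rms}(y)^2$ be the edge average of $\|y_\alpha\|^2$. Using $|\langle\pi_\alpha x,x'\rangle|\le\|x\|_1\|x'\|_1$, we obtain

$$\mathrm{rms}((Pu)_W)^2=\mathbb E_\alpha\langle\pi_\alpha x_v,x_{v'}\rangle\le\gamma^2\tau^2+2\tau\zeta+\zeta^2\le(\gamma\tau+\zeta/\gamma)^2 .$$

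Also $\mathrm{rms}(y_W)\le\sqrt2\,\mathrm{rms}(y)$. Adding the resulting bounds for the real and imaginary parts of a complex u gives (ii), with $\Gamma=2^{R+2}/\gamma$.

Finally, to make the dimension a square, replace each vector in $\mathcal S$ by N copies of itself. Property (ii) persists, by applying it to each of the N blocks and using Minkowski's inequality. ∎

We will use (ii) in averaged form. If $\mathbb E$ is a weighted average over vectors with $\|u\|_\infty\le2C$, then

$$\mathcal R:=\big(\mathbb E\,\mathrm{rms}(u_W)^2\big)^{1/2}\le\frac1{64C}+\Gamma\big(\mathbb E\,\mathrm{rms}(u-Pu)^2\big)^{1/2}.\tag{2}$$

### Large pivots

**Lemma 2.** *Let $\Lambda\ge4C$ and $\|V\|\le1$. Suppose that*

$$\begin{bmatrix}Z_{11}&Z_{12}&Z_{13}\\Z_{21}&Z_{22}&Z_{23}\end{bmatrix}\quad\text{is within distance }2C\text{ of}\quad\begin{bmatrix}\Lambda I&\Lambda V&0\\0&*&*\end{bmatrix}.$$

*Then $Z_{11}$ is invertible, and*

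$$\|Z_{21}\|\le2C,\qquad\|Z_{11}^{-1}Z_{12}-V\|\le 8C/\Lambda,\qquad\|Z_{11}^{-1}Z_{13}\|\le4C/\Lambda .$$

PROOF We have $\|Z_{11}^{-1}\|\le2/\Lambda$ and $\|Z_{12}-Z_{11}V\|\le4C$. The blocks $Z_{21}$ and $Z_{13}$ have norm at most 2C. ∎

## 3. UPDATING

The mechanism is most easily seen for a sequence of matrices that has to be followed by low-rank updates.

**Theorem 3.** *Fix $C\ge2$ and $0<\eta<1$. Given matrices $H_0=0,H_1,\dots,H_k$ with two rows, it is NP-hard to distinguish between the following cases.*

*(i) There are real matrices $\hat H_0=0,\hat H_1,\dots,\hat H_k$ with $\mathrm{rank}(\hat H_l-\hat H_{l-1})=1$ and $\|H_l-\hat H_l\|\le1.9$ for all $l\ge1$.*

*(ii) Every complex sequence $\hat H_0,\dots,\hat H_k$ with $\sum_l\mathrm{rank}(\hat H_l-\hat H_{l-1})\le k+k^{1-\eta}$ has $\max_{0\le l\le k}\|H_l-\hat H_l\|>C$.*

PROOF Take $N,W,P$ from lemma 1. Let J be the least integer above $(64C\Gamma B)^2$, and put

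$$K=\frac{JN}{2\lambda},\qquad M=32C^2JN .$$

Both exceed 4C. Each difference $\Delta_l=H_l-H_{l-1}$, or *step*, has the form

$$\Delta=\begin{bmatrix}\Lambda&\Lambda v^T&0\\0&0&1/\Lambda\end{bmatrix},\tag{3}$$

where v consists of J blocks of length N. For $j=1,\dots,J$, and within each j for $i=1,\dots,N$, we make two steps. In both, v vanishes outside block j.

1. Block j of v is $e_i/\sqrt N$. The pivot is $\Lambda=K$ if $i\in W$, and $\Lambda=M$ otherwise.
2. Block j of v is $Pe_i/\sqrt N$, and $\Lambda=M$.

These $k_0=2JN$ steps form one *pass*. The whole sequence consists of $k_0^{\lceil1/\eta\rceil}$ identical passes, so that there are more than $k^{1-\eta}$ passes.

*Satisfiable case.* Let $u\in\mathcal S$ be a sign vector. Replace (3) by

$$\hat\Delta=\begin{bmatrix}\Lambda\\ \xi\end{bmatrix}\begin{bmatrix}1&v^T&\xi/\Lambda\end{bmatrix}=\Delta+\xi\begin{bmatrix}0&0&1\\1&v^T&0\end{bmatrix},$$

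with $\xi=u_i$ in the first step of each pair and $\xi=-u_i$ in the second. The running sum of the ξ has modulus at most 1. After pair i, block j of the running sum of the $\xi v$ is

$$N^{-1/2}(I-P)(u_1,\dots,u_i,0,\dots,0)^T .$$

This has norm at most 1 and vanishes for $i=N$. In the middle of a pair, the norm is at most $1+N^{-1/2}\le3/2$. The two rows of $\hat H_l-H_l$ are orthogonal, so its norm is at most $(1+9/4)^{1/2}<1.9$.

*Unsatisfiable case.* Suppose that a sequence violates (ii). Each of its steps $\hat\Delta$ is within 2C of Δ, and so has rank at least one. There is therefore a pass in which all steps have rank exactly one. We consider only this pass.

Let ξ be the (2,1) entry of $\hat\Delta$. The second row of $\hat\Delta$ is its first row times $\xi/\hat\Delta_{11}$. By lemma 2, it equals $[\,\xi\;\;\;\xi v^T+a^T\;\;\;d\,]$ with

$$|\xi|\le2C,\qquad\|a\|\le16C^2/\Lambda,\qquad|d|\le4C|\xi|/\Lambda .$$

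For each j, collect the ξ of the first steps in $u^j\in\mathbb C^N$, and those of the second steps in $\tilde u^j$.

The sum of $\hat\Delta-\Delta$ over the pass has norm at most 2C. The vectors a have total norm at most $16C^2\lambda+1$. Hence the middle entries of the second row give

$$\sum_j\mathrm{rms}(u^j-Pu^j)^2\le\sum_j\mathrm{rms}(u^j+P\tilde u^j)^2\le B^2 .$$

With the uniform average over j, (2) yields $\mathcal R\le1/(64C)+\Gamma B/\sqrt J<1/(32C)$.

Now consider the last entry of the second row. The numbers $1/\Lambda$ sum to at least λ. The steps with $\Lambda=M$ contribute at most 1 to $\sum|d|$. The remaining $\lambda K$ steps contribute at most $4C\lambda\mathcal R$. Thus

$$\lambda\le2C+1+4C\lambda\mathcal R<2C+1+\lambda/8,$$

which is false for $\lambda=96C$. ∎

## 4. QUASISEPARABLE APPROXIMATION

**Theorem 4.** *Fix $C\ge2$. Given a square matrix T and an integer k, it is NP-hard to distinguish between the following cases.*

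*(i) Some real matrix $\hat T$ of order at most k has $\|T-\hat T\|\le3$.*

*(ii) Every complex matrix $\hat T$ of order at most k has $\|T-\hat T\|>C$.*

*The same holds if T and $\hat T$ are required to be lower triangular.*

In a matrix of polynomial size, errors can accumulate over only $O(\log n)$ length scales. We therefore place the N steps side by side on one scale, and use a number of scales that depends only on C. At first we prescribe a separate rank for each corner. The ranks are equalized at the end of the section.

### Construction

Take $N,W,P$ from lemma 1. Choose an even square b and an integer $K\ge8C$ so large that, with $L=\lambda K$,

$$\Gamma\Big(B\sqrt{3/L}+\frac C{\sqrt b}\Big)+\frac{2C}{\sqrt b}<\frac1{64C}.\tag{4}$$

The numbers $b,K,L$ depend only on C, and can be taken of size $2^{C^{O(1)}}$.

A *cell* of level 0 is a single index, called a *leaf*. A cell of level $l\ge1$ is an interval of indices that contains cells of level $l-1$, its *subcells*. From left to right, it consists of

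- N indices β;
- a *front* of $N^2b^2$ subcells;
- $Nb$ *cycles*, each a succession of N *slots*, numbered $i=1,\dots,N$;
- a *back* of $N^2b^2$ subcells;
- N indices ρ.

A slot consists of one index β, then b pairs numbered $j=1,\dots,b$, then one index ρ. Each pair is an index called a *register*, followed by a subcell. The slots thus hold one third of the leaves of the cell.

The index set $\{1,\dots,n\}$ is one cell of level L, so that $n=(Nb)^{O(L)}$. Let $\mathcal L$ be the set of leaves and $\mathcal G$ the set of registers, and put $M=16C^2n^2$.

Slots and cells of positive level are called *modes*. Any two modes are nested or disjoint. A mode μ begins with $r_\mu$ indices $\beta_\mu$ and ends with $r_\mu$ indices $\rho_\mu$, where $r_\mu$ is 1 or N. A slot with $i\in W$ is *soft* and has pivot $\Lambda_\mu=K$. All other modes are *hard* and have $\Lambda_\mu=M$.

In a slot, let $\chi_1,\dots,\chi_4\in\mathbb R^{\mathcal L}$ be the indicator vectors of the four quarters of its leaves, scaled to unit norm. Define $\chi_{\rm front}$ and $\chi_{\rm back}$ likewise for a cell. Let $\kappa_j$ equal $-1,0,1,0$ on the four quarters of $\{1,\dots,b\}$, and put

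$$c_j=\frac2b\sum_{j'\ge j}\kappa_{j'}\in[0,\tfrac12].$$

Each mode has a matrix $V_\mu$ with $r_\mu$ rows and with columns indexed by $\mathcal G$.

- For a slot, the entries at its own b registers are $1/\sqrt b$.
- For a cell, the column at register j of slot i, in each of its own cycles, is $c_jPe_i/(b\sqrt N)$.

All other columns are zero. Thus $\|V_\mu\|=1$ for a slot and $\|V_\mu\|\le1/2$ for a cell.

Define the strictly lower triangular rational matrix T by

$$T[\rho_\mu,\beta_\mu]=\Lambda_\mu I,\qquad T[\rho_\mu,\mathcal G]=\Lambda_\mu V_\mu,\qquad T[\mathcal L,\mathcal L]=\frac1K\sum_{\text{soft slots}}\chi_3\chi_2^T,\tag{5}$$

with zeros elsewhere. Let $k_t$ be the sum of $r_\mu$ over the modes that contain both t and $t+1$. Call $\hat T$ *admissible* if it is strictly lower triangular and $\mathrm{rank}\,\hat T[>t,\le t]\le k_t$ for all t.

### The satisfiable case

**Lemma 5.** *If $\mathcal S$ contains a sign vector u, then some real admissible $\hat T$ has $\|T-\hat T\|\le3$.*

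PROOF Let $\hat T$ be the strictly lower triangular part of $\sum_\mu X_\mu Y_\mu$, where $X_\mu:n\times r_\mu$ and $Y_\mu:r_\mu\times n$ have the following nonzero blocks:

$$\begin{array}{ll}\text{every mode:}&X_\mu[\rho_\mu]=\Lambda_\mu I,\quad Y_\mu[\beta_\mu]=I,\quad Y_\mu[\mathcal G]=V_\mu,\\ \text{cell:}&X_\mu[\mathcal L]=(\chi_{\rm front}-\chi_{\rm back})u^T/\sqrt N,\\ \text{slot } i:&X_\mu[\mathcal L]=u_i(\chi_3-\chi_1),\\ \text{soft slot } i:&Y_\mu[\mathcal L]=u_i(\chi_2-\chi_4)^T/K .\end{array}$$

Both factors are supported in μ, so $\hat T$ is admissible. The strictly lower part of $(\chi_3-\chi_1)(\chi_2-\chi_4)^T$ is $\chi_3\chi_2^T$, so $\hat T$ agrees with T on all blocks in (5). What remains of $\hat T-T$ consists of two parts, which have no rows or columns in common.

The first part has the rows $u_i(\chi_2-\chi_4)^T$, at the indices ρ of the soft slots. These rows are orthogonal, so its norm is $\sqrt2$.

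The second part has rows in $\mathcal L$, and columns at the registers and the indices β. Group its columns by the cell to which they directly belong. The columns of a group are supported on the leaves of that cell and are constant on each subcell.

They also have sum zero. This is clear for the columns β. The column at register j of slot i is

$$\frac{u_i}{\sqrt b}(\chi_3-\chi_1)_{\ge j}-\frac{c_ju_i}{bN}\chi_{\rm back},$$

where the subscript denotes restriction to subcells $j,\dots,b$ of the slot. Its inner product with the positive constant vector that has unit norm on each subcell is $c_ju_i-c_ju_i=0$. It follows that different groups have orthogonal ranges.

Within a group, the term of the cell has squared Frobenius norm at most $2+1/4$. The terms of the slots occupy other rows. They form a direct sum, and each has squared Frobenius norm at most 4. The group therefore has norm at most $(4+9/4)^{1/2}<3$. ∎

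### The unsatisfiable case

**Lemma 6.** *If property (ii) of lemma 1 holds, then every admissible $\hat T$ has $\|T-\hat T\|>C$.*

PROOF Suppose that $\|T-\hat T\|\le C$. We first show that $\hat T$ must have a decomposition like the one above.

*Elimination.* Let $\mathcal A$ be a set of nested modes, and let $\beta_{\mathcal A},\rho_{\mathcal A}$ collect their indices β and ρ. The matrix $D=T[\rho_{\mathcal A},\beta_{\mathcal A}]$ is diagonal with entries at least 8C. Hence $\hat D=\hat T[\rho_{\mathcal A},\beta_{\mathcal A}]$ is invertible, and we can form the Schur complement

$$\hat T/\mathcal A=\hat T-\hat T[:,\beta_{\mathcal A}]\,\hat D^{-1}\,\hat T[\rho_{\mathcal A},:].$$

For a mode μ, let $\mathcal A$ consist of the modes that properly contain it, and put $Z_\mu=(\hat T/\mathcal A)[\mu,\mu]$. We have $T[\mu,\beta_{\mathcal A}]=0$. The matrix $D^{-1}T[\rho_{\mathcal A},\mu]$ is zero if μ is a cell. If μ is a slot, its nonzero part is a submatrix of the V of its cell, and has norm at most 1/2. Therefore

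$$\|\hat D^{-1}\hat T[\rho_{\mathcal A},\mu]\|\le\frac{1/2+1/8}{1-1/8}<1,\qquad\|Z_\mu-T[\mu,\mu]\|\le2C .$$

Define $X_\mu=Z_\mu[\mathcal L,\beta_\mu]$ and $Y_\mu=Z_\mu[\rho_\mu,\beta_\mu]^{-1}Z_\mu[\rho_\mu,:]$, both extended by zero outside μ. Lemma 2 gives

$$\|X_\mu\|\le2C,\qquad\|Y_\mu[\mathcal G]-V_\mu\|\le8C/\Lambda_\mu,\qquad\|Y_\mu[\mathcal L]\|\le4C/\Lambda_\mu.\tag{6}$$

We claim that, for every leaf p and every leaf or register $q<p$,

$$\hat T[p,q]=\sum_\mu X_\mu[p]\,Y_\mu[q].\tag{7}$$

Let $\mathcal A$ now consist of the modes that contain both p and q. Let t be the last index of the largest mode that contains q but not p, or $t=q$ if there is no such mode. Then $q\le t<p$, and the modes that contain t and $t+1$ are exactly those in $\mathcal A$. The corner $\hat T[>t,\le t]$ has rank at most $k_t$ and contains the invertible $k_t\times k_t$ matrix $\hat D$. Hence $(\hat T/\mathcal A)[p,q]=0$. Forming this Schur complement one mode at a time, from the largest to the smallest, gives (7).

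*A test vector.* Let z be the positive constant unit vector on $\mathcal L$, and let $w_\mu$ be the fraction of all leaves that lie in μ. Put $\xi_\mu(q)=\sum_{p>q}z_pX_\mu[p]$. By (7) and triangularity,

$$z^T\hat T[\mathcal L,q]=\sum_\mu\xi_\mu(q)\,Y_\mu[q]\qquad(q\in\mathcal L\cup\mathcal G).\tag{8}$$

If a fraction w of all leaves lies in $(q,q']$, then (6) gives

$$\|\xi_\mu(q)\|\le2C\sqrt{w_\mu},\qquad\|\xi_\mu(q)-\xi_\mu(q')\|\le2C\sqrt w.\tag{9}$$

For a slot μ with registers $g_1,\dots,g_b$, set $u_{\mu j}=\xi_\mu(g_j)/\sqrt{w_\mu}$. For each cycle and each j, the numbers $u_{\mu j}$ of its N slots form a vector $u\in\mathbb C^N$ with $\|u\|_\infty\le2C$. Give this vector the weight $Nw_\mu/b$. The weights sum to 1/3 on each level, and so to $L/3$ in all. Let $\mathbb E$ be the corresponding average.

*Register columns.* Since $T[\mathcal L,\mathcal G]=0$, the vector (8), restricted to $q\in\mathcal G$, has norm at most C. Replace every $Y_\mu$ in it by $V_\mu$.

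By (6) and (9), a soft slot causes a change of norm at most $16C^2\sqrt{w_\mu}/K$. The slots of one level are disjoint, so each level contributes at most $16C^2/K$, and all levels together at most $16C^2\lambda$. There are at most n hard modes, and they contribute at most $16C^2n^{3/2}/M\le1$. The new vector thus has norm at most B.

Fix a cycle and an index j. At register j of slot i, which we denote by $g_j$ in the slot μ, the new vector has the entry

$$\sqrt{w_\mu/b}\;u_{\mu j}+\frac{c_j}{b\sqrt N}\,\xi_{\rm cell}(g_j)Pe_i .$$

The cycle contains a fraction $Nw_\mu$ of the leaves. By (9), freezing $\xi_{\rm cell}$ at the start of the cycle changes the second term by at most $C\sqrt{w_\mu}/b$. Once frozen, that term lies in $\mathcal S$ as a function of i.

These N entries therefore form a vector $\sqrt{w_\mu/b}\,(u+u'+u'')$, with $u'\in\mathcal S$ and $\|u''\|_\infty\le C/\sqrt b$. Summing the squared norms and using Minkowski's inequality gives

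$$\big(\mathbb E\,\mathrm{rms}(u-Pu)^2\big)^{1/2}\le B\sqrt{3/L}+C/\sqrt b .$$

With (2) and (4), this yields

$$\mathcal R+2C/\sqrt b<1/(32C).\tag{10}$$

*Leaf columns.* The $w_\mu$ of the soft slots sum to $L/6$. From (5),

$$z^TT[\mathcal L,\mathcal L]z=\sum_{\rm soft}\frac{w_\mu}{4K}=\frac\lambda{24}=4C .$$

We estimate the same quantity for $\hat T$ from (8). The hard modes contribute at most $8C^2n^{3/2}/M\le1$. If q is a leaf in subcell j of a soft slot μ, then (9) gives $|\xi_\mu(q)|\le\sqrt{w_\mu}\,(|u_{\mu j}|+2C/\sqrt b)$. By (6) and Cauchy–Schwarz, this slot contributes at most

$$\frac{4C}K\Big(\sum_{q\in\mathcal L\cap\mu}|\xi_\mu(q)|^2z_q^2\Big)^{1/2}\le\frac{4Cw_\mu}K\bigg[\Big(\frac1b\sum_j|u_{\mu j}|^2\Big)^{1/2}+\frac{2C}{\sqrt b}\bigg].$$

By the definition of the weights, $\mathcal R^2=\frac6L\sum_{\rm soft}\frac{w_\mu}b\sum_j|u_{\mu j}|^2$. Summing over the soft slots, and using Cauchy–Schwarz and (10), we find

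$$|z^T\hat T[\mathcal L,\mathcal L]z|\le1+\frac{4C\lambda}6\Big(\mathcal R+\frac{2C}{\sqrt b}\Big)<1+2C .$$

Hence $\|T-\hat T\|>2C-1\ge C$, a contradiction. ∎

### Equalizing the ranks

We use the Hankel-norm approximation theorem [2, 3] in the following form. Let A be strictly lower triangular, and suppose that $\varepsilon>0$ is not a singular value of any of its corners. Then there is a strictly lower triangular $A'$ such that every corner of $A-A'$ has norm at most ε. Moreover, each corner of $A'$ has rank at most the number of singular values above ε of the corresponding corner of A.

PROOF OF THEOREM 4 Carry out the construction with $C'=2C+1$ in place of C, and let $k=\max k_t$. Between each pair of indices t and $t+1$, insert 2k new indices that carry the diagonal block

$$M\begin{bmatrix}0&I_k\\ \mathrm{diag}(I_{k-k_t},0)&0\end{bmatrix}.$$

Call the result $T^+$. For fixed C, it is computed in polynomial time. Inserting the same blocks into the approximant of lemma 5 gives a matrix of order at most k, which proves (i) in the satisfiable case.

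Conversely, suppose that a matrix of order at most k is within C of $T^+$, and let A be its restriction to the old indices. Consider its two corners at the middle of the t-th inserted block. Eliminating their large pivots changes the old part by at most $C^2/(M-C)\le\delta$, where $\delta=2C^2/M$. Therefore

$$\sigma_{k_t+1}\big(A[>t,\le t]\big)\le\delta,\qquad\|A[\le t,>t]\|\le\delta .$$

The strictly upper part of A has norm at most $n\delta$, and its diagonal has norm at most C. By the theorem just quoted, with $\delta<\varepsilon<2\delta$, its strictly lower part is within $2n\delta$ of an admissible matrix. That matrix is within $2C+3n\delta\le C'$ of T. By lemma 6, the formula is satisfiable.

For the triangular version, omit the upper block $I_k$ from the insertions. ∎

## 5. APPLICATION TO MODEL REDUCTION

### Time-invariant systems

A system with widely separated poles has a frequency response that is nearly constant between them. It can therefore carry the sequence of theorem 3.

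**Theorem 7.** *Fix $C\ge2$ and $0<\eta<1$. Let G be a stable, strictly proper real system with two outputs and McMillan degree 2k, given by its poles and residues. It is NP-hard to distinguish between the following cases.*

*(i) Some real stable $\hat G$ of degree at most k has $\|G-\hat G\|_\infty\le3$.*

*(ii) Every proper rational $\hat G$ of degree at most $k+k^{1-\eta}$, even if complex or unstable, has $\|G-\hat G\|_\infty>C$.*

PROOF Take the sequence from the proof of theorem 3, with $C+1$ in place of C. Put

$$S=\Big\lceil C+\sum_l\|\Delta_l\|\Big\rceil,\qquad q=9^{k+1}S,\qquad\omega_l=q^{-(4k+2)l},$$

$$G(s)=\sum_{l=1}^k\Delta_l\,\phi_l(s),\qquad\phi_l(s)=\frac{\omega_l}{s+\omega_l}.$$

All these numbers have polynomial length. Each residue has rank 2, so G has degree 2k.

*Satisfiable case.* Let $\hat G=\sum_l\hat\Delta_l\phi_l$, which has degree k. With $\phi_{k+1}=0$, summation by parts gives

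$$\hat G-G=\sum_l(\hat H_l-H_l)(\phi_l-\phi_{l+1}).$$

For each ω, the points $\phi_l(i\omega)$ lie in order on a semicircle of diameter 1. The error is thus at most $1.9\,\pi/2<3$.

*Unsatisfiable case.* Suppose that $\hat G$ violates (ii). Then it has degree at most 2k, and $\|\hat G\|_\infty\le S$.

For $l=0,\dots,k$, the region $\omega_{l+1}<|s|<\omega_l$ splits into $2k+1$ annuli of ratio $q^2$. One of these, say $\theta_l/q<|s|<q\theta_l$, contains no pole of $\hat G$. Let $\hat H_l$ be the mean of $\hat G$ on the circle $|s|=\theta_l$.

Write $R_p$ for the principal part of $\hat G$ at a pole p. Its mean on a circle about the origin is $R_p(0)$ if p is outside, and 0 if p is inside. Hence

$$\hat H_l-\hat H_{l-1}=\sum_{\theta_l<|p|<\theta_{l-1}}R_p(0).$$

Since $\mathrm{rank}\,R_p(0)\le\deg R_p$, the ranks of these differences sum to at most $\deg\hat G\le k+k^{1-\eta}$.

It remains to compare $\hat H_l$ with $H_l$. In either half-plane, multiply $\hat G$ by the at most 2k factors $(s-p)/(s+\bar p)$ that cancel its poles there. The product is bounded by S, by the maximum principle. For $2\theta_l/q\le|s|\le q\theta_l/2$, each factor has modulus at least 1/3, so that $\|\hat G(s)\|\le9^kS$. Cauchy's estimates for the Laurent coefficients now give

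$$\|\hat G(i\theta_l)-\hat H_l\|\le2\cdot9^kS\sum_{j\ge1}(2/q)^j\le8\cdot9^kS/q .$$

Furthermore, $\phi_j(i\theta_l)$ is within $1/q$ of 1 for $j\le l$, and within $1/q$ of 0 for $j>l$. Thus $\|G(i\theta_l)-H_l\|\le S/q$.

By the choice of q, we obtain $\|H_l-\hat H_l\|\le C+1$ for all l. This contradicts case (ii) of theorem 3. ∎

Transposition gives the same theorem for systems with two inputs. The bilinear transformation gives it in discrete time.

### Growing factors

**Corollary 8.** *There is a constant $c>0$ for which the following holds. Unless 3SAT can be solved in time $2^{(\log\nu)^{O(1)}}$, no polynomial-time algorithm estimates the optimal error within a factor $O((\log k)^c)$ for model reduction to degree k, or within a factor $O((\log\log n)^c)$ for problem (1).*

PROOF For model reduction, take $C=\lceil\log\nu\rceil$ and $\eta=1/2$. The reduction runs in time $\nu^{O(\log C)}2^{C^{O(1)}}$, so that $\log k\le C^{O(1)}$.

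For (1), take $C=\lfloor(\log\log\nu)^{c'}\rfloor$, with $c'>0$ so small that b and L are at most $\log\nu$ for large ν. Then $\log n\le(\log\nu)^{O(1)}$, so that $\log\log n\le C^{O(1)}$.

In both cases the instance is computed in quasi-polynomial time, and an estimate within a factor $o(C)$ decides satisfiability. ∎

These lower bounds do not meet the upper bounds $O(k)$ and $O(\log n)$ of section 1. The systems in theorem 7 have exponentially spread poles and many inputs. No claim is made for scalar systems or for fixed k.
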